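\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Local Error Bound Theorem\\ for Smooth Cone-Convex Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the inclusion $h(x)\in K$ in finite dimensions, for a smooth cone $K$ and a continuously differentiable $K$-concave map $h$. Huy, Hung, Tuyen and Tuan proved that it has a local error bound at a solution exactly when the Abadie constraint qualification holds at all nearby solutions. We give a short, self-contained proof of their theorem. The difficult implication is obtained, with no division into cases, by applying one inequality twice. The argument needs neither pointedness nor strict convexity of the cone.
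\end{abstract}

\noindent\textbf{Keywords} Error bound $\cdot$ Abadie constraint qualification $\cdot$ smooth cone $\cdot$ multiplier

\section{Introduction}

Fix a nonempty closed convex cone $K\subset\mathbb{R}^m$. Throughout, $h:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and \emph{$K$-concave}, which means that
\begin{equation}\label{concave}
h\big((1-\lambda)x+\lambda u\big)\in(1-\lambda)h(x)+\lambda h(u)+K
\qquad\forall x,u\in\mathbb{R}^n,\ \forall\lambda\in[0,1].
\end{equation}
We study the cone-convex inclusion
\begin{equation}\label{inclusion}
h(x)\in K,
\end{equation}
and suppose that its solution set $S:=h^{-1}(K)$ is nonempty. This set is closed by continuity and convex by \eqref{concave}.

A \emph{local error bound} for \eqref{inclusion} at $\bar x\in S$ is an estimate
\begin{equation}\label{EB}
d(x,S)\le\alpha\,d(h(x),K)\qquad\forall x\in U,
\end{equation}
where $\alpha>0$, $U$ is a neighborhood of $\bar x$, and $d$ is the Euclidean distance. Estimates of this kind underlie many convergence and stability results in optimization; see the survey \cite{Pang}.

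One constraint qualification is relevant here. As in \cite{BD,HHTT}, the \emph{Abadie constraint qualification} (ACQ) at $p\in S$ is the equality
\begin{equation}\label{ACQ}
N_S(p)=h'(p)^*\big[N_K(h(p))\big],
\end{equation}
where $N$ stands for the normal cone and $^*$ for the adjoint. We write $\mathrm{ACQ}(\hat S)$ when \eqref{ACQ} holds at every point of $\hat S\subset S$. A vector $y\in N_K(h(p))$ with $h'(p)^*y=v$ is called a \emph{multiplier} of $v$ at $p$.

Let us recall what is known about the link between \eqref{EB} and \eqref{ACQ}. The subject begins with Hoffman's bound for linear inequalities \cite{Hoffman}. For finitely many differentiable convex inequalities, Li \cite[Theorem 3.5]{Li} showed that a local error bound is equivalent to the ACQ near the reference point, and Ngai and Th\'era \cite{NT} treated such systems in Banach spaces. Burke and Deng obtained the equivalence for every polyhedral cone \cite[Theorem 3]{BD}. For general cones they found the following criterion, which we quote only for comparison.

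\begin{theorem}[{\cite[Theorem 2]{BD}}]\label{BDthm}
A local error bound for \eqref{inclusion} holds at $\bar x\in S$ exactly when there is $\tau>0$ such that, at each $p\in S$ near $\bar x$, the ACQ holds and every unit vector of $N_S(p)$ has a multiplier of norm at most $\tau$.
\end{theorem}

Huy, Hung, Tuyen and Tuan \cite[Theorem 4.1]{HHTT} discovered that the bound on the multipliers can be dropped when $K$ is a smooth cone in the sense of Roshchina and Tun\c{c}el \cite{RT}. This covers second-order cones, circular cones and $p$-cones with $1<p<\infty$. For affine $h$ and a second-order cone, Chieu, Trang and Yen \cite[Theorem 5.1]{CTY} have since characterized \eqref{EB} by a constant rank condition.

The proof in \cite{HHTT} is the only earlier proof of the smooth-cone theorem that we know. It verifies the criterion of Theorem \ref{BDthm} separately for $h(\bar x)\ne0$ and $h(\bar x)=0$, and splits the second case according to how the kernel of $h'(\bar x)^*$ meets the polar cone of $K$. It uses six lemmas, the duality between smooth and strictly convex cones, lower semicontinuity of multifunctions, and uniform estimates for changes of basis.

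Our purpose is to prove the same theorem without these tools. The hard implication has two steps, both concerning the projections $p^k$ onto $S$ of a sequence along which the error bound fails.

\medskip
$\bullet$ The multipliers of the unit normals produced by these projections are unbounded. This yields two linearly independent normals to $K$ at $h(p^k)$, so $h(p^k)=0$ by smoothness.

\medskip
$\bullet$ Every normal to $K$ is also a normal at $0$. Hence one fixed multiplier at $\bar x$ can be used at all the points $p^k$, which gives a contradiction.

\medskip
Section 2 fixes the notation, and Section 3 records three elementary facts about cones. The theorem is proved in Section 4, after one lemma. Section 5 concludes.

\section{Preliminaries}

We write $\bar B$ for the closed unit ball of $\mathbb{R}^m$. The \emph{polar cone} of $K$ is the closed convex cone
\[
K^\circ:=\{y\in\mathbb{R}^m:\langle y,z\rangle\le0\ \ \forall z\in K\}.
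\]
For a nonempty closed convex subset $C$ of a Euclidean space, the \emph{normal cone} at $p\in C$ is
\[
N_C(p):=\{v:\langle v,q-p\rangle\le0\ \ \forall q\in C\}.
\]
Taking limits in this definition shows that
\begin{equation}\label{closed}
p^k\to p,\quad v^k\to v,\quad v^k\in N_C(p^k)\qquad\Longrightarrow\qquad v\in N_C(p).
\end{equation}

We take three textbook facts for granted (see \cite{Rock}). Every point $x$ has a nearest point $p$ in $C$, called its projection, and $x-p\in N_C(p)$. A point outside $C$ can be strictly separated from $C$. A differentiable convex function lies above each of its tangent planes.

\begin{definition}[\cite{RT}; see also {\cite[Definition 2.1]{HHTT}}]\label{smooth}
A pointed closed convex cone with nonempty interior is \emph{smooth} if its extreme rays cover its boundary and its normal cone is one-dimensional at each nonzero point of these rays.
\end{definition}

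\section{Properties of Convex Cones and Smooth Cones}

This section contains all that we need about $K$. The first two statements are classical, and we include their short proofs.

\begin{proposition}\label{cones}
The cone $K$ has the following properties.

{\rm(i)} For $z\in K$, we have $N_K(z)=\{y\in K^\circ:\langle y,z\rangle=0\}$. In particular, $N_K(z)\subset K^\circ=N_K(0)$.

{\rm(ii)} Let $z\in\mathbb{R}^m$. Then $\langle y,z\rangle\le\|y\|\,d(z,K)$ for all $y\in K^\circ$, and $\langle y,z\rangle=d(z,K)$ for some $y\in K^\circ\cap\bar B$.

{\rm(iii)} If $K$ is smooth, $z\in K$, and $N_K(z)$ contains two linearly independent vectors, then $z=0$.
\end{proposition}

\begin{proof}
(i) Let $y\in N_K(z)$. Putting $q=0$ and $q=2z$ in $\langle y,q-z\rangle\le0$ gives $\langle y,z\rangle=0$, and then the same inequality for all $q\in K$ gives $y\in K^\circ$. The other inclusion is immediate.

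(ii) Let $q$ be the projection of $z$ onto $K$. For $y\in K^\circ$, we have $\langle y,z\rangle\le\langle y,z-q\rangle\le\|y\|\,d(z,K)$. For the second claim, take $y=0$ if $z\in K$. Otherwise take $y=(z-q)/\|z-q\|\in N_K(q)$. By (i), $y\in K^\circ$ and $\langle y,z\rangle=\langle y,z-q\rangle=d(z,K)$.

(iii) The normal cone is $\{0\}$ at interior points of $K$. By Definition \ref{smooth}, it is one-dimensional at nonzero boundary points.
\end{proof}

\section{Local Error Bounds for Inclusions over Smooth Cones}

We prepare for the theorem with one lemma, valid for any closed convex cone $K$. The scalarization used in it comes from Burke and Deng \cite[Lemma 2 and the proof of Proposition 1]{BD}, and part (ii) is a variant of \cite[Lemma 4.1]{HHTT}.

\begin{lemma}\label{lemma}
Let $p\in S$ and $y\in N_K(h(p))$.

{\rm(i)} For every $x\in\mathbb{R}^n$,
\begin{equation}\label{basic}
\langle h'(p)^*y,\,x-p\rangle\le\langle y,h(x)\rangle\le\|y\|\,d(h(x),K).
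\end{equation}

{\rm(ii)} If $h'(p)^*y=0$, then $y\in N_K(h(q))$ and $h'(q)^*y=0$ for every $q\in S$.
\end{lemma}

\begin{proof}
Put $\varphi(x):=\langle y,h(x)\rangle$, so that $\nabla\varphi(x)=h'(x)^*y$. By Proposition \ref{cones}(i), $y\in K^\circ$ and $\varphi(p)=0$. Since $y\in K^\circ$, condition \eqref{concave} shows that $\varphi$ is convex.

(i) The first inequality says that $\varphi$ lies above its tangent plane at $p$. The second is Proposition \ref{cones}(ii).

(ii) Now \eqref{basic} gives $\varphi\ge0$ on $\mathbb{R}^n$ and $\varphi(q)=0$ for $q\in S$. Thus $q$ minimizes $\varphi$, so $h'(q)^*y=0$. Also $y\in N_K(h(q))$ by Proposition \ref{cones}(i).
\end{proof}

We turn to the theorem of Huy, Hung, Tuyen and Tuan.

\begin{theorem}[{\cite[Theorem 4.1]{HHTT}}]\label{main}
Let $K\subset\mathbb{R}^m$ be a smooth cone, let $h:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable and $K$-concave, and let $\bar x\in S$. The following are equivalent:

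{\rm(a)} $\mathrm{ACQ}(S\cap U)$ holds for some neighborhood $U$ of $\bar x$;

{\rm(b)} the inclusion \eqref{inclusion} has a local error bound at $\bar x$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose that (a) holds and (b) fails. Then there are points $x^k\notin S$ with
\[
x^k\to\bar x\qquad\text{and}\qquad\varepsilon_k:=\frac{d(h(x^k),K)}{d(x^k,S)}\to0.
\]
Let $p^k$ be the projection of $x^k$ onto $S$, and let $v^k:=(x^k-p^k)/\|x^k-p^k\|\in N_S(p^k)$. Since $\|x^k-p^k\|\le\|x^k-\bar x\|$, we have $p^k\to\bar x$, so we may assume that all $p^k$ lie in $U$. Apply \eqref{basic} with $p=p^k$ and $x=x^k$, and divide by $\|x^k-p^k\|=d(x^k,S)$. This gives
\begin{equation}\label{key}
\langle h'(p^k)^*y,\,v^k\rangle\le\varepsilon_k\|y\|\qquad\forall y\in N_K(h(p^k)).
\end{equation}

\noindent\textbf{Step 1.} \emph{Along a subsequence, $h(p^k)=0$.}

By the ACQ at $p^k$, there is $y^k\in N_K(h(p^k))$ with $h'(p^k)^*y^k=v^k$. Taking $y=y^k$ in \eqref{key} gives $1\le\varepsilon_k\|y^k\|$, so $\|y^k\|\to\infty$. Pass to a subsequence along which $v^k\to v$ and $y^k/\|y^k\|\to w$, where $v$ and $w$ are unit vectors. Then $w\in N_K(h(\bar x))$ by \eqref{closed}, and the continuity of $h'$ gives
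\[
h'(\bar x)^*w=\lim_{k\to\infty}\frac{v^k}{\|y^k\|}=0.
\]
By Lemma \ref{lemma}(ii), $w\in N_K(h(p^k))$ and $h'(p^k)^*w=0$ for every $k$. Since $w\ne0$ and $h'(p^k)^*y^k\neq0$, the vectors $w$ and $y^k$ of $N_K(h(p^k))$ are linearly independent. Proposition \ref{cones}(iii) yields $h(p^k)=0$.

\medskip
\noindent\textbf{Step 2.} \emph{One multiplier serves for all $k$.}

By \eqref{closed}, $v\in N_S(\bar x)$. The ACQ at $\bar x$ provides $\bar y\in N_K(h(\bar x))$ with $h'(\bar x)^*\bar y=v$. By Proposition \ref{cones}(i) and Step 1, $\bar y\in N_K(0)=N_K(h(p^k))$ for every $k$. We may therefore take $y=\bar y$ in \eqref{key} and let $k\to\infty$. The result is
\[
1=\langle h'(\bar x)^*\bar y,\,v\rangle\le0,
\]
a contradiction.

\medskip
(b)$\Rightarrow$(a). This implication does not use smoothness and is part of Theorem \ref{BDthm}. Here is a direct proof. Let \eqref{EB} hold with $U$ open, and fix $p\in S\cap U$. Taking $x\in S$ in \eqref{basic} shows that $h'(p)^*[N_K(h(p))]\subset N_S(p)$. Both sets are cones, so it remains to show that each unit vector $v\in N_S(p)$ lies in the compact convex set
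\[
C:=\alpha\,h'(p)^*\big[N_K(h(p))\cap\bar B\big].
\]

Fix $u\in\mathbb{R}^n$ and put $x^k:=p+u/k$. For all $q\in S$ we have $\langle v,x^k-p\rangle\le\langle v,x^k-q\rangle\le\|x^k-q\|$, and hence $\langle v,u\rangle\le k\,d(x^k,S)$. By Proposition \ref{cones}(ii), choose $y^k\in K^\circ\cap\bar B$ with $\langle y^k,h(x^k)\rangle=d(h(x^k),K)$. Along a subsequence, $y^k\to y\in K^\circ\cap\bar B$. In the limit $\langle y,h(p)\rangle=0$, so $y\in N_K(h(p))$. For large $k$, the error bound and the inequality $\langle y^k,h(p)\rangle\le0$ give
\[
\langle v,u\rangle\le\alpha k\,\langle y^k,h(x^k)\rangle\le\alpha\big\langle y^k,\;k\big(h(x^k)-h(p)\big)\big\rangle.
\]
Letting $k\to\infty$, we get $\langle v,u\rangle\le\langle\alpha h'(p)^*y,u\rangle\le\max_{c\in C}\langle c,u\rangle$. As $u$ is arbitrary, $v$ cannot be strictly separated from $C$. Hence $v\in C$.
\end{proof}

\begin{remark}
Projecting onto the solution set is standard in the study of error bounds \cite{Hoffman,Li}, and normalizing unbounded multipliers is a classical device in nonlinear programming (compare \cite{Gauvin}). Case 1 of the proof in \cite{HHTT}, where $h(\bar x)\ne0$, already combines a limit of unit normals with the one-dimensionality of $N_K(h(\bar x))$. The simplification here comes from applying smoothness at the points $h(p^k)$ instead of at $h(\bar x)$, and then using the fixed vector $\bar y$. This vector need only be an approximate multiplier of $v^k$ at $p^k$, which is enough for \eqref{key}. Thus we never have to construct bounded exact multipliers.
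\end{remark}

\begin{remark}\label{general}
Smoothness enters only through Proposition \ref{cones}(iii). Theorem \ref{main} therefore holds, with the same proof, for every nonempty closed convex cone $K$ such that
\[
\dim N_K(z)\le1\qquad\forall z\in K\setminus\{0\}.
\]
This class is larger than that of Definition \ref{smooth}. For instance, let $D\subset\mathbb{R}^2$ be the convex hull of two distinct closed unit disks. Since $D$ has a unique supporting line at each boundary point, the cone generated by $\{1\}\times D$ satisfies the condition. It is not smooth, because it has two-dimensional faces.
\end{remark}

Step 2 uses the ACQ only at $\bar x$, while Step 1 uses it at nearby points. A simple example shows that the ACQ at $\bar x$ alone is not sufficient.

\begin{example}
Take the smooth cone $K=\mathbb{R}^2_+$ and
\[
h(x_1,x_2):=\big(-(\max\{0,\,x_1^2-x_2\})^2,\ x_2\big).
\]
Both components are concave and continuously differentiable, and $S=\{x:x_2\ge x_1^2\}$. At $\bar x=0$ we have $h(0)=0$ and $h'(0)^*[K^\circ]=\{0\}\times\mathbb{R}_-=N_S(0)$, so the ACQ holds there. For $t>0$, the set $S$ lies in the half-plane $x_2\ge2tx_1-t^2$. Hence
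\[
d\big((t,0),S\big)\ge\frac{t^2}{\sqrt{1+4t^2}},\qquad\text{whereas}\qquad d\big(h(t,0),K\big)=t^4.
\]
Letting $t\downarrow0$ shows that there is no local error bound at $\bar x$.
\end{example}

\section{Conclusions}

We have reproved, at full strength, the characterization in \cite{HHTT} of local error bounds by the Abadie constraint qualification. Apart from the basic inequality \eqref{basic}, the difficult implication rests on two features of a smooth cone. Only the origin can carry two independent normals, and the normal cone at the origin contains all the others. The second feature is shared by all closed convex cones, so the theorem extends to every such cone that has the first.

\end{document}
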